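# A Three-Iterate Mean Subgradient Extragradient Method of Optimal Order for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the averaging matrix of the mean subgradient extragradient method can accelerate it, and how far back the mean must reach to do so. We consider solvable monotone $L$-Lipschitz variational inequalities in Hilbert spaces, with a fixed step size $\tau<1/L$. For every prescribed $N$, we construct convex weights on the last three iterates which, without an anchor, give a residual $O(1/N)$ at the $N$th iterate. With only the last two iterates and no anchor, the worst-case residual is at least of order $N^{-1/2}$. No averaging matrix or anchor weights improve the order $1/N$. One fixed H-concentrating matrix using three iterates gives $O(1/k)$ for the best of the first $k$ iterates, and sparse anchor steps add strong convergence without affecting this bound.

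**Keywords:** averaging matrix; mean value iteration; subgradient extragradient method; acceleration; variational inequalities

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. We study the variational inequality of finding $x^*\in C$ with

$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in C,\tag{1.1}$$

and we suppose that its solution set $S$ is nonempty. For a step size $\tau\in(0,1/L)$, put

$$y(x):=P_C(x-\tau F(x)),\qquad r(x):=\|x-y(x)\|.$$

The *residual* $r$ vanishes exactly on $S$.

Korpelevich's extragradient method [1] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [2] showed that a half-space suffices for the second projection. Their subgradient extragradient method iterates the map $G$ given by

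$$\begin{cases}T_x:=\{z\in\mathcal H:\langle x-\tau F(x)-y(x),\,z-y(x)\rangle\le0\},\\ Gx:=P_{T_x}\big(x-\tau F(y(x))\big).\end{cases}\tag{1.2}$$

Kraikaew and Saejung [3] obtained strong convergence by adding a Halpern anchor.

In another direction, Mann [4] proposed to apply an operator to a mean of the previous iterates. Convergence theories for general averaging matrices are given in [5–7], and the stability of moving averages for linear maps is studied in [8]. Buakird, Nimana and Petrot [9] combined Mann's mean with (1.2). With Promsinchai [10], they then introduced the method

$$\begin{cases}\overline x_k:=\sum_{j=1}^k\alpha_{k,j}x_j,\\ x_{k+1}:=\beta_kx_1+(1-\beta_k)G\overline x_k.\end{cases}\tag{1.3}$$

The theorems in [9, 10] concern convergence in the presence of the mean. They leave open what the mean can gain. *Can the averaging matrix alone accelerate (1.3), and how many recent iterates does it need?*

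Without mean or anchor, the best residual among $N$ iterates is $O(N^{-1/2})$. Lower bounds of this order hold for broad classes of stationary methods [11, 12]. For nonexpansive maps, Halpern's iteration achieves the optimal order $1/N$ [13–15], and anchored extragradient methods achieve it for monotone Lipschitz problems [16, 17]. Other methods of this order use extrapolation, hence negative coefficients [18, 19]. The dual Halpern iteration [20] and the recent schemes of [21] can be written with convex weights, but these reach back to the starting point. We know of no earlier $O(1/N)$ bound for a mean value iteration with convex weights on a bounded number of recent iterates, even for firmly nonexpansive maps.

We show that three recent iterates suffice and two do not. With $\beta_k\equiv0$ and a matrix chosen for the horizon $N$, three iterates give $r(x_N)=O(\operatorname{dist}(x_1,S)/N)$, and no choice of parameters in (1.3) has a better worst-case order. With $\beta_k\equiv0$, the order $N^{-1/2}$ cannot be improved with two iterates, nor with any bounded number of recent iterates if $\inf_k\alpha_{k,k}>0$. We also give a version independent of $N$, with an $O(1/k)$ bound for the best iterate.

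Our matrix interleaves two weakly coupled orbits of $G$, one running twice as fast as the other. Two speeds are familiar from Floyd's cycle detection [22], and our progression through scales resembles recursive regularization [23]. The main task is to pass from one scale to the next while losing only a factor close to one.

## 2. Preliminaries

This section collects the definitions and standard facts that we need. For monotone operators we refer to [24, Chapters 20–25].

A nonnegative lower triangular matrix $[\alpha_{k,j}]_{k,j\ge1}$ is *averaging* if each row sums to $1$ and each column tends to $0$. We write $\overline\varphi_k:=\sum_j\alpha_{k,j}\varphi_j$ for the means of a sequence $\{\varphi_k\}$.

**Definition 2.1.** An averaging matrix has *window* $w\in\mathbb N\cup\{\infty\}$ if $\alpha_{k,j}=0$ whenever $j\le k-w$.

**Definition 2.2.** [7] An averaging matrix is *H-concentrating* if every nonnegative sequence satisfying

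$$\varphi_{k+1}\le(1-\beta_k)\overline\varphi_k+\beta_kt_k+\eta_k$$

tends to $0$, whenever $\beta_k\in[0,1]$, $\sum\beta_k=\infty$, $\limsup t_k\le0$, $\eta_k\ge0$ and $\sum\eta_k<\infty$.

Let $N_C$ be the normal cone of $C$. The operator $A:=\tau F+N_C$ is maximally monotone, its zero set is $S$, and its graph $\operatorname{gra}A$ is sequentially weak–strong closed. By Minty's theorem, $\mathrm{Id}+\lambda A$ is surjective for every $\lambda>0$. The resolvent $J:=(\mathrm{Id}+A)^{-1}$ is firmly nonexpansive, and $z-Jz\in A(Jz)$. We use $J$ only in the analysis.

If $(z,v)\in\operatorname{gra}A$, then $z=P_C(z-\tau F(z)+v)$, so $r(z)\le\|v\|$. Since $r$ is $3$-Lipschitz,

$$r(x)\le\|v\|+3\|x-z\|\quad\text{for all }x\in\mathcal H,\ (z,v)\in\operatorname{gra}A.\tag{2.1}$$

We give $\mathcal H^2$ its Hilbert norm. For $X=(s,f)\in\mathcal H^2$ and $\lambda\ge1$, define

$$W_\lambda(X):=\inf\Big\{\|v\|+\frac{\|X-(z,z)\|}{\lambda}:(z,v)\in\operatorname{gra}A\Big\}.$$

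This function is $(1/\lambda)$-Lipschitz. By (2.1) and the choice $(z,v)=(u,0)$,

$$r(f)\le3\lambda W_\lambda(X),\qquad W_\lambda(X)\le\frac{\|X-(u,u)\|}{\lambda}\quad(u\in S).\tag{2.2}$$

The next lemma combines the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [25]. We include its short proof.

**Lemma 2.3.** Let $(z_i,v_i)\in\operatorname{gra}A$ for $1\le i\le h$, with arithmetic means $\tilde z,\tilde v$, and put $\varepsilon:=\frac1h\sum_i\langle z_i-\tilde z,v_i\rangle$. Then $\varepsilon\ge0$, and for all $X\in\mathcal H^2$ and $\lambda\ge1$,

$$W_\lambda(X)\le\|\tilde v\|+3\sqrt{\varepsilon/\lambda}+\|X-(\tilde z,\tilde z)\|/\lambda.$$

*Proof.* Choose $(z,v)\in\operatorname{gra}A$ with $z+\lambda v=\tilde z+\lambda\tilde v$. By monotonicity,

$$0\le\frac1h\sum_i\langle z_i-z,v_i-v\rangle=\varepsilon-\lambda\|v-\tilde v\|^2.$$

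Hence $\|z-\tilde z\|/\lambda=\|v-\tilde v\|\le\sqrt{\varepsilon/\lambda}$. Insert $(z,v)$ in the definition of $W_\lambda$ and use $1+\sqrt2\le3$. ∎

## 3. A Two-Speed Mean Subgradient Extragradient Method

In this section we describe the method, estimate its residual, and prove the matching lower bounds.

---

**Algorithm 1: Two-speed MSEM**

**Initialization:** Choose $x_1\in\mathcal H$, $\tau>0$, coupling weights $\{\gamma_j\}_{j\ge0}\subset(0,1/2]$ and anchor weights $\{\beta_k\}_{k\ge1}\subset[0,1/2]$. Put $x_0:=x_1$ and $k:=1$.

**Step 1:** Form the mean

$$\overline x_k:=\begin{cases}\gamma_jx_{3j}+(1-\gamma_j)x_{3j+1},&k=3j+1,\\(1-\gamma_j)x_{3j}+\gamma_jx_{3j+1},&k=3j+2,\\x_{3j+2},&k=3j+3.\end{cases}$$

**Step 2:** With $G$ as in (1.2), set $x_{k+1}:=\beta_kx_1+(1-\beta_k)G\overline x_k$. Increase $k$ by one and return to Step 1.

---

**Remark 3.1.** Algorithm 1 is (1.3) for an averaging matrix with window three. We call the iterations $k=3j+1,3j+2,3j+3$ the $j$th *cycle*. For $X=(s,f)$ and $m\ge2$, put

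$$\hat s:=s+\frac{f-s}m,\qquad\hat f:=f-\frac{f-s}m,\qquad\mathbf G_mX:=(G\hat s,G^2\hat f),\qquad\mathbf J_mX:=(J\hat s,J^2\hat f).$$

If $\gamma_j=1/m$ and the anchor weights vanish in the $j$th cycle, then

$$(x_{3j+3},x_{3j+4})=\mathbf G_m(x_{3j},x_{3j+1}).$$

**Assumption 3.1.** The operator $F$ is monotone and $L$-Lipschitz continuous on $\mathcal H$, the set $S$ is nonempty, and $\sigma:=1-\tau L\in(0,1)$.

This assumption is in force from now on. The letter $c$ denotes a positive constant that depends only on $\sigma$ and may change from line to line.

We first compare a step of $G$ with a step of $J$. The computation begins as in [2].

**Lemma 3.2.** For all $x,z\in\mathcal H$ and $u\in S$,

$$\|Gx-Jz\|^2\le\|x-z\|^2+r(x)^2,\tag{3.1}$$

$$\|Gx-Jz\|^2\le\|x-z\|^2-\frac\sigma2r(x)^2+\frac2\sigma\|z-Jz\|^2,\tag{3.2}$$

$$\|Gx-u\|^2\le\|x-u\|^2-\sigma r(x)^2.\tag{3.3}$$

*Proof.* Write $y=y(x)$, $x^+=Gx$, $p=Jz$ and $v=z-p\in Ap$. Since $p\in C\subset T_x$,

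$$\begin{aligned}\|x^+-p\|^2&\le\|x-\tau F(y)-p\|^2-\|x-\tau F(y)-x^+\|^2\\&=\|x-p\|^2-\|x-y\|^2-\|x^+-y\|^2\\&\quad+2\langle x-\tau F(y)-y,x^+-y\rangle-2\tau\langle F(y),y-p\rangle.\end{aligned}$$

Because $x^+\in T_x$,

$$2\langle x-\tau F(y)-y,x^+-y\rangle\le2\tau\langle F(x)-F(y),x^+-y\rangle\le\tau L\big(\|x-y\|^2+\|x^+-y\|^2\big).$$

Monotonicity and $v-\tau F(p)\in N_C(p)$ give $\tau\langle F(y),y-p\rangle\ge\langle v,y-p\rangle$. Also $\|x-p\|^2=\|x-z\|^2+2\langle v,x-p\rangle-\|v\|^2$. Combining these relations, we obtain

$$\|Gx-Jz\|^2\le\|x-z\|^2+2\|v\|r(x)-\|v\|^2-\sigma r(x)^2.\tag{3.4}$$

Young's inequality yields (3.1) and (3.2). Taking $z=u$ yields (3.3). ∎

By (3.3) and convexity, every sequence of the form (1.3) with $\beta_k\in[0,1]$ satisfies

$$\|x_k-u\|\le\|x_1-u\|\quad\text{for all }k\ge1,\ u\in S.\tag{3.5}$$

To motivate the next three lemmas, imagine that $G$ is translation by a vector of length $V$. Under $\mathbf G_m$, the gap $\|f-s\|$ then tends to $mV/2$. We shall bound the gap by the speed, and then the speed by the gap, preserving this leading constant in both directions.

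**Lemma 3.3.** Let $m\ge34$, $(z,v)\in\operatorname{gra}A$ and $V\ge\|v\|$. Put $Z_j=(p_j,q_j):=\mathbf J_m^j(z,z)$. For every $j\ge0$:

(i) $\|q_j-p_j\|\le(m/2+17)V$;

(ii) each of the three applications of $J$ leading from $Z_j$ to $Z_{j+1}$ moves its argument by at most $5V$;

(iii) $W_\lambda(Z_j)\le(1+13\sqrt{m/\lambda})V$ for all $\lambda\ge m$.

*Proof.* Since $z=J(z+v)$, we have $\|z-Jz\|\le V$ and $\|z-J^2z\|\le2V$. The map $\mathbf J_m$ is nonexpansive for the norm $\|s\|+\|f\|$. Therefore

$$\|p_{j+1}-p_j\|+\|q_{j+1}-q_j\|\le3V\quad\text{for all }j\ge0.\tag{3.6}$$

We prove (i) and (ii) by induction. Put $\Gamma:=(m/2+17)V\le mV$, and suppose that $g:=q_j-p_j$ satisfies $\|g\|\le\Gamma$, as it does for $j=0$. Set $g':=q_{j+1}-p_{j+1}$ and

$$v_0:=\hat p_j-J\hat p_j,\quad v_1:=\hat q_j-J\hat q_j,\quad v_2:=J\hat q_j-J^2\hat q_j,\quad\tilde v:=\tfrac13(v_0+v_1+v_2).$$

Then $p_{j+1}-p_j=g/m-v_0$ and $q_{j+1}-q_j=-g/m-v_1-v_2$. By (3.6),

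$$\|\tilde v\|\le V,\qquad\|v_0\|+\|v_1+v_2\|\le5V.$$

The three pairs

$$(p_{j+1},v_0),\qquad(q_{j+1}+v_2,v_1),\qquad(q_{j+1},v_2)\tag{3.7}$$

belong to $\operatorname{gra}A$. Hence

$$\langle v_1-v_2,v_2\rangle\ge0,\qquad\langle v_2-v_0,g'\rangle\ge0,\qquad\langle v_1-v_0,g'+v_2\rangle\ge0.$$

The first inequality gives $\|v_1\|\le\|v_1+v_2\|$ and $2\|v_2\|\le\|v_1+v_2\|$. Thus $\|v_0\|+\|v_1\|\le5V$ and $\|v_2\|\le5V/2$, which proves (ii) for this $j$.

Next, we have the identity

$$(1-2/m)g-\tilde v=g'+\tfrac23(v_1+v_2-2v_0).$$

The left side has norm at most $(1-2/m)\Gamma+V=\Gamma-34V/m$. Squaring and using the other two monotonicity inequalities, we get

$$\|g'\|^2\le(\Gamma-34V/m)^2+\tfrac43\langle v_1-v_0,v_2\rangle\le\Gamma^2-34V\Gamma/m+17V^2\le\Gamma^2.$$

This completes the induction.

Statement (iii) is clear for $Z_0$. For $Z_{j+1}$, apply Lemma 2.3 to the pairs (3.7). Their first components have diameter at most $2mV$. Hence $\varepsilon\le10mV^2$ and $\|Z_{j+1}-(\tilde z,\tilde z)\|\le3mV$, so

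$$W_\lambda(Z_{j+1})\le\big(1+3\sqrt{10m/\lambda}+3m/\lambda\big)V\le\big(1+13\sqrt{m/\lambda}\big)V.\qquad∎$$

In Lemmas 3.4–3.6, we fix $m\ge34$ and an arbitrary $X_0\in\mathcal H^2$, and we write

$$X_j=(s_j,f_j):=\mathbf G_m^jX_0,\qquad g_j:=f_j-s_j,\qquad R_j:=r(\hat s_j)^2+r(\hat f_j)^2+r(G\hat f_j)^2.$$

**Lemma 3.4.** With $Z_j$ and $V$ as in Lemma 3.3, every $n\ge0$ satisfies

$$\|X_n-Z_n\|^2+\sum_{j<n}\Big(\frac{\|g_j-(q_j-p_j)\|^2}m+\frac\sigma2R_j\Big)\le\|X_0-Z_0\|^2+\frac{150}\sigma nV^2.\tag{3.8}$$

Consequently, for $\lambda\ge m$,

$$W_\lambda(X_n)\le\Big(1+13\sqrt{\frac m\lambda}+\frac{\sqrt{150n/\sigma}}\lambda\Big)W_\lambda(X_0).\tag{3.9}$$

*Proof.* The map $(s,f)\mapsto(\hat s,\hat f)$ is linear, and

$$\|(\hat s,\hat f)\|^2=\|(s,f)\|^2-\frac2m\Big(1-\frac1m\Big)\|f-s\|^2\le\|(s,f)\|^2-\frac{\|f-s\|^2}m.$$

Apply this to $X_j-Z_j$, and then apply (3.2) three times, using Lemma 3.3(ii). Summing over $j<n$ gives (3.8).

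Now take $V=\|v\|$. Since $W_\lambda(X_n)\le W_\lambda(Z_n)+\|X_n-Z_n\|/\lambda$, Lemma 3.3(iii) and (3.8) give

$$W_\lambda(X_n)\le\Big(1+13\sqrt{\frac m\lambda}+\frac{\sqrt{150n/\sigma}}\lambda\Big)\|v\|+\frac{\|X_0-(z,z)\|}\lambda.$$

Taking the infimum over $(z,v)\in\operatorname{gra}A$ proves (3.9). ∎

The next lemma gives the reverse direction: two orbits with different speeds can stay close only if both move slowly.

**Lemma 3.5.** Let $t\ge0$ and $h\ge1$ be integers, and let $\lambda\ge h$. For $1\le i\le h$, put

$$e_t:=\frac1m\sum_{j=t}^{t+h-1}\|g_j\|+\Big(\sum_{j=t}^{t+h-1}R_j\Big)^{1/2},\qquad D_{t,i}:=2e_t+\|g_t\|+\|g_{t+i}\|,$$

and let $\widetilde D_t:=\frac1h\sum_{i=1}^hD_{t,i}$. Then

$$W_\lambda(X_{t+h})\le\Big(\frac1h+\frac1\lambda\Big)D_{t,h}+\frac{4\widetilde D_t}{\sqrt{h\lambda}}.$$

*Proof.* Let $\delta_i$ denote either $\|s_{t+i}-J^is_t\|$ or $\|f_{t+i}-J^{2i}f_t\|$. In both cases $\delta_0=0$, and (3.1) gives

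$$\delta_{i+1}^2\le(\delta_i+\|g_{t+i}\|/m)^2+R_{t+i}.$$

For $a,b,b'\ge0$ we have $(a+\sqrt b)^2+b'\le(a+\sqrt{b+b'})^2$. Induction therefore yields

$$\|s_{t+i}-J^is_t\|\le e_t,\qquad\|f_{t+i}-J^{2i}f_t\|\le e_t\qquad(0\le i\le h).\tag{3.10}$$

Put $z_i:=J^{h+i}s_t$ for $0\le i\le h$. By (3.10) and the nonexpansivity of $J^{h-i}$ and $J^{2i}$, for $1\le i\le h$ we have

$$\|z_i-z_0\|\le\|J^{2i}s_t-J^is_t\|\le\|g_t\|+\|J^{2i}f_t-J^is_t\|\le D_{t,i}.$$

We apply Lemma 2.3 to $z_i$ and $v_i:=z_{i-1}-z_i\in Az_i$, for $1\le i\le h$. Their means satisfy $\|\tilde v\|\le D_{t,h}/h$ and $\|\tilde z-z_0\|\le\widetilde D_t$. Summing the inequalities

$$2\langle z_i-\tilde z,v_i\rangle\le\|z_{i-1}-\tilde z\|^2-\|z_i-\tilde z\|^2$$

gives $\varepsilon\le\widetilde D_t^2/(2h)$. Finally, (3.10) shows that

$$\|X_{t+h}-(\tilde z,\tilde z)\|\le2e_t+\|g_{t+h}\|+\sqrt2\,\widetilde D_t\le D_{t,h}+\sqrt2\,\widetilde D_t.$$

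The claim follows, because $\lambda\ge\sqrt{h\lambda}$ and $3/\sqrt2+\sqrt2\le4$. ∎

Put $Q:=2^9$. The trivial comparison between two scales is $W_\lambda\le QW_{Q\lambda}$. Running the method replaces $Q$ by a factor close to one.

**Lemma 3.6.** Let $K\ge2$ and $m\ge\max\{34,K^4\}$ be integers, and put $\lambda:=mK^3$ and $n:=mK^8$. Then

$$W_\lambda(X_n)\le(1+c/K)\,W_{Q\lambda}(X_0).$$

*Proof.* Take $(z,v)\in\operatorname{gra}A$ and put $V:=\|v\|+\|X_0-(z,z)\|/(Q\lambda)$. Since $n/\lambda^2=K^2/m\le K^{-2}$, the right side of (3.8) is at most $c\lambda^2V^2$. Moreover, $\lambda\sqrt{m/n}=m/K$. Thus (3.8), Lemma 3.3(i) and the Cauchy–Schwarz inequality give

$$\frac1n\sum_{j<n}\|g_j\|\le\Big(1+\frac cK\Big)\frac{mV}2,\qquad\frac1n\sum_{j<n}R_j\le\frac{cmV^2}{K^2}.\tag{3.11}$$

Put $h:=mK$, and let $\operatorname{Av}$ denote the arithmetic mean over $t\in\{0,\dots,n-h-1\}$. For nonnegative numbers $a_j$ and $0\le i\le h$,

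$$\operatorname{Av}a_{t+i}\le\frac1{n-h}\sum_{j<n}a_j\le\Big(1+\frac1K\Big)\frac1n\sum_{j<n}a_j.$$

By (3.11) and the concavity of the square root,

$$\operatorname{Av}e_t\le\Big(1+\frac cK\Big)\frac{hV}2+\frac{c\sqrt{hm}\,V}K.$$

Since $m=h/K$, it follows that $\operatorname{Av}D_{t,i}\le(1+c/K)hV$ for $1\le i\le h$. As $h/\lambda=K^{-2}$, Lemma 3.5 now yields

$$\operatorname{Av}W_\lambda(X_{t+h})\le\Big(1+\frac1{K^2}+\frac4K\Big)\Big(1+\frac cK\Big)V.$$

Hence some index $t^*<n$ satisfies $W_\lambda(X_{t^*})\le(1+c/K)V$.

Apply (3.9) to the remaining $n-t^*$ cycles, starting from $X_{t^*}$. Its factor is at most $1+c/K$, because $m/\lambda=K^{-3}$ and $\sqrt n/\lambda\le1/K$. We obtain $W_\lambda(X_n)\le(1+c/K)V$. Taking the infimum over $(z,v)$ finishes the proof. ∎

We can now specify the coupling weights. For $i\ge1$, the *block of order $i$* consists of the stages $l=i,i-1,\dots,1$, in this order. Stage $l$ has $n_l$ cycles, with coupling weight $1/m_l$ and zero anchor weights, where

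$$K_l:=2^{\min\{l,\,i+1-l\}},\qquad m_l:=Q^lK_l^{-3},\qquad n_l:=Q^lK_l^5.\tag{3.12}$$

These numbers do not depend on the problem or on $\tau$.

**Lemma 3.7.** The block of order $i$ has $B_i$ cycles, where $32Q^i\le B_i\le35Q^i$. If it maps $X$ to $X'=(s',f')$, then

$$r(f')\le cQ^{-i}\|X-(u,u)\|\quad\text{for every }u\in S.$$

*Proof.* We have $n_i=32Q^i$ and $n_l\le32Q^i16^{l-i}$, which gives the bounds on $B_i$.

Since $Q^l\ge K_l^9$, each $m_l$ is an integer with $m_l\ge K_l^6\ge64$. Lemma 3.6 therefore applies to stage $l$ with $\lambda=Q^l$. As $\sum_l1/K_l\le2$,

$$W_Q(X')\le\prod_{l=1}^i(1+c/K_l)\;W_{Q^{i+1}}(X)\le e^{2c}\,W_{Q^{i+1}}(X).$$

Now use both inequalities in (2.2). ∎

The next lemma shows that our matrices belong to the class considered in [10].

**Lemma 3.8.** If $\sum_j\gamma_j=\infty$, then the matrix of Algorithm 1 is H-concentrating.

*Proof.* Take sequences as in Definition 2.2, fix $\epsilon>0$, and put $\psi_k:=\max\{\varphi_k-\epsilon,0\}$. For all large $k$ we have $t_k\le\epsilon$, and hence $\psi_{k+1}\le(1-\beta_k)\overline\psi_k+\eta_k$. For these $k$, write

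$$\psi_{k+1}=\overline\psi_k+\eta_k-d_k,\qquad d_k\ge\beta_k\overline\psi_k\ge0.$$

Put $\Sigma_j:=\psi_{3j+1}+\psi_{3j}$ and $\Delta_j:=\psi_{3j+1}-\psi_{3j}$. For large $j$, the rows of the matrix give

$$\Sigma_{j+1}=\Sigma_j+\sum_{k=3j+1}^{3j+3}(\eta_k-d_k),\qquad|\Delta_{j+1}|\le(1-2\gamma_j)|\Delta_j|+\sum_{k=3j+1}^{3j+3}(\eta_k+d_k).$$

Since $\Sigma_j\ge0$, the first relation shows that $\sum d_k<\infty$ and that $\Sigma_j$ converges, say to $2\psi$. The second relation and $\sum\gamma_j=\infty$ give $\Delta_j\to0$.

Thus $\psi_{3j}$ and $\psi_{3j+1}$ tend to $\psi$, and so does $\psi_{3j+2}=\overline\psi_{3j+1}+o(1)$. Since $\sum\beta_k\overline\psi_k<\infty$ and $\sum\beta_k=\infty$, we have $\psi=0$. Hence $\limsup\varphi_k\le\epsilon$ for every $\epsilon>0$. ∎

We turn to the lower bounds.

**Lemma 3.9.** Fix $L>0$, $\tau\in(0,1/L)$ and $N\ge1$. In each case below, there is a problem satisfying Assumption 3.1, with $\dim\mathcal H\le2$ and $\operatorname{dist}(x_1,S)=1$, such that (1.3) satisfies the stated bound for all $k\le N$.

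(i) For any averaging matrix and any $\{\beta_k\}\subset[0,1]$: $\ r(x_k)\ge\tau L/(4N)$.

(ii) For window two and $\beta_k\equiv0$: $\ r(x_k)\ge\tau L/(4\sqrt N)$.

(iii) For window $w<\infty$, $\inf_k\alpha_{k,k}\ge\delta>0$ and $\beta_k\equiv0$: $\ r(x_k)\ge\tau L\delta^w/(4w\sqrt N)$.

*Proof.* We take $C=\mathcal H$ and $x_1=1$. In each example, $S=\{0\}$ and $r(x)=a|x|$ for some $a\in(0,\tau L/2]$.

(i) Let $\mathcal H=\mathbb R$ and $F(x)=ax/\tau$, with $a=\tau L/(2N)$. Then $Gx=(1-a+a^2)x$. Induction gives $x_k\ge(1-a)^{k-1}$, which is at least $1/2$ for $k\le N$.

For the other two cases, let $\mathcal H=\mathbb C\cong\mathbb R^2$ and $F(x)=-\mathrm iax/\tau$. Then $Gx=\mu x$, where

$$\mu=1-a^2+\mathrm ia=|\mu|e^{\mathrm i\omega},\qquad1-a^2=|\mu|\cos\omega\le|\mu|\le1,\qquad0<\omega\le4a/3.$$

(ii) Take $a=\tau L/(2\sqrt N)$ and $x_0:=x_1$. Suppose that $x_{k-1},x_k\ne0$ and $\arg(x_k/x_{k-1})\in[0,\omega]$, as holds for $k=1$. Since $\overline x_k$ lies on the segment joining these two points,

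$$\arg(\overline x_k/x_k)\in[-\omega,0],\qquad|\overline x_k|\ge\min\{|x_{k-1}|,|x_k|\}\cos\omega.$$

Hence $\arg(x_{k+1}/x_k)\in[0,\omega]$ and $|x_{k+1}|\ge(1-a^2)\min\{|x_{k-1}|,|x_k|\}$. By induction, $|x_k|\ge(1-a^2)^{k-1}\ge1/2$ for $k\le N$.

(iii) Put $\Lambda:=w\delta^{-w}$ and $a=\tau L/(2\Lambda\sqrt N)$. Define random variables $\nu_k$ as follows: $\nu_1=0$, and the law of $\nu_{k+1}-1$ is the mixture of the laws of the $\nu_j$ with weights $\alpha_{k,j}$. Then $0\le\nu_k<k$ and $x_k=\mathbb E\mu^{\nu_k}$.

The means $\theta_k:=\mathbb E\nu_k$ satisfy $\theta_{k+1}=1+\overline\theta_k$. Let $o_k$ be the diameter of the set $\{\theta_j:\max\{1,k-w+1\}\le j\le k\}$. Each of $\theta_{k+1},\dots,\theta_{k+w}$ is a convex combination of this set, with weight at least $\delta^w$ on $\theta_k$, plus a number in $[0,w]$. Thus

$$o_{k+w}\le(1-\delta^w)o_k+w.$$

Since $o_k\le w$ for $k\le w$, we have $o_k\le\Lambda$ for all $k$. The law of total variance gives $\operatorname{Var}\nu_{k+1}\le\max_{j\le k}\operatorname{Var}\nu_j+\Lambda^2$. Hence $\operatorname{Var}\nu_k\le N\Lambda^2$ for $k\le N$, and

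$$|x_k|\ge\mathbb E\cos\big(\omega(\nu_k-\theta_k)\big)-\mathbb E\big(1-|\mu|^{\nu_k}\big)\ge1-\tfrac12\omega^2N\Lambda^2-Na^2\ge\tfrac12.\qquad∎$$

We now state the main theorem. For fixed $L$ and $\tau$, put

$$\mathcal R_w(N):=\inf\ \sup\ \min_{k\le N}r(x_k),$$

where $\{x_k\}$ is generated by (1.3) with $\beta_k\equiv0$. The infimum is over averaging matrices with window $w$. The supremum is over all problems satisfying Assumption 3.1 and all starting points with $\operatorname{dist}(x_1,S)\le1$.

**Theorem 3.10.** For every $N\ge1$ there is an averaging matrix with window three, depending only on $N$, such that (1.3) with $\beta_k\equiv0$ satisfies

$$r(x_N)\le\frac{c\operatorname{dist}(x_1,S)}N\tag{3.13}$$

for every problem satisfying Assumption 3.1 and every $x_1\in\mathcal H$. Moreover, up to positive factors depending only on $\tau L$,

$$\mathcal R_w(N)\asymp\begin{cases}N^{-1/2},&w=1,2,\\N^{-1},&3\le w\le\infty.\end{cases}$$

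*Proof.* Put $u:=P_S(x_1)$ and $d:=\|x_1-u\|$. If $N\le3B_1$, the identity matrix suffices, since $r(x_N)\le3d$ by (2.1) and (3.5).

Otherwise, let $i$ be the largest integer with $3B_i<N$. Then $N\le105Q^{i+1}$. Put $k_0:=N-3B_i$, and use $\overline x_k=x_k$ for $k<k_0$ and for $k\ge N$. For the rows in between, run Algorithm 1 from the starting point $x_{k_0}$ through one block of order $i$.

The resulting matrix has window three. The block maps $(x_{k_0},x_{k_0})$ to $(x_{N-1},x_N)$. Lemma 3.7 and (3.5) give $r(x_N)\le cQ^{-i}d$, which proves (3.13).

For the identity matrix, summing (3.3) gives $\min_{k\le N}r(x_k)\le d/\sqrt{\sigma N}$. This is the upper bound for $w=1,2$. The lower bounds are Lemma 3.9(i) and (ii). ∎

The horizon need not be known in advance if one accepts the best iterate.

**Theorem 3.11.** Let Assumption 3.1 hold. For $i=1,2,\dots$ in succession, let Algorithm 1 perform one *extra cycle* with coupling weight $1/2$, followed by the block of order $i$. Allow arbitrary $\beta_k\in[0,1/2]$ in the extra cycles. Let $x_{k_i}$ be the last iterate produced by the $i$th block.

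(i) The averaging matrix has window three and is H-concentrating.

(ii) For all $i,k\ge1$,

$$r(x_{k_i})\le\frac{c\operatorname{dist}(x_1,S)}{k_i},\qquad\min_{j\le k}r(x_j)\le\frac{c\operatorname{dist}(x_1,S)}k.$$

(iii) If, in addition, $\beta_k\to0$ and $\sum\beta_k=\infty$, then $x_k\to P_S(x_1)$ strongly. This holds, for example, when $\beta_k=1/(i+1)$ in the $i$th extra cycle, a choice that uses the anchor in only $O(\log k)$ of the first $k$ iterations.

*Proof.* Statement (i) follows from Remark 3.1 and Lemma 3.8.

For (ii), put $u:=P_S(x_1)$ and $d:=\|x_1-u\|$. Lemma 3.7 and (3.5) give $r(x_{k_i})\le cQ^{-i}d$. Moreover,

$$k_i=1+3\sum_{j\le i}(1+B_j)\le110Q^i.$$

This proves the first bound. If $k_i\le k<k_{i+1}$, then $k\le110Q^{i+1}$, which gives the second. For $k<k_1$, use $r(x_1)\le3d$.

Given (i), statement (iii) is an instance of [10, Theorem 3.4]. We give an independent proof. Put $\varphi_k:=\|x_k-u\|^2$. By (3.3) and convexity,

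$$\varphi_{k+1}\le(1-\beta_k)\|G\overline x_k-u\|^2+2\beta_k\langle x_1-u,x_{k+1}-u\rangle\le(1-\beta_k)\overline\varphi_k+\beta_kt_k,$$

where $t_k:=0$ if $\beta_k=0$, and otherwise

$$t_k:=2\langle x_1-u,x_{k+1}-u\rangle-\frac{\sigma r(\overline x_k)^2}{2\beta_k}.$$

By (i), it suffices to show that $\limsup t_k\le0$.

Suppose that $t_k\ge\epsilon>0$ along a subsequence. Along it, $r(\overline x_k)\to0$, by (3.5) and $\beta_k\to0$. The point $y_k:=y(\overline x_k)$ is also the projection of $\overline x_k-\tau F(\overline x_k)$ onto $T_{\overline x_k}$. Hence $\|G\overline x_k-y_k\|\le r(\overline x_k)$, and $x_{k+1}-y_k\to0$ along the subsequence. In addition,

$$\overline x_k-y_k+\tau\big(F(y_k)-F(\overline x_k)\big)\in Ay_k,$$

and this vector has norm at most $2r(\overline x_k)$.

Pass to a further subsequence on which $y_k$ converges weakly to some $z$. Then $z\in S$, because $\operatorname{gra}A$ is sequentially weak–strong closed. It follows that $\epsilon\le2\langle x_1-u,z-u\rangle\le0$, a contradiction. ∎

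The upper bound also holds for Mann's mean value iteration of a firmly nonexpansive map.

**Corollary 3.12.** Let $U:\mathcal H\to\mathcal H$ be firmly nonexpansive with a fixed point. With the matrix of Theorem 3.10, the iteration $x_{k+1}=U\overline x_k$ satisfies

$$\|x_N-Ux_N\|\le\frac{c_0\operatorname{dist}(x_1,\operatorname{Fix}U)}N,$$

where $c_0$ is an absolute constant.

*Proof.* The map $U$ is the resolvent of a maximally monotone operator $A$ [24, Chapter 23]. Take $G=J=U$, $S=\operatorname{Fix}U$, $r(x)=\|x-Ux\|$ and $\sigma=1$. Firm nonexpansivity gives (3.4). Since $\mathrm{Id}-U$ is nonexpansive and $z=U(z+v)$ for $(z,v)\in\operatorname{gra}A$, inequality (2.1) also holds. The proof of (3.13) uses no other property of $G$ and $r$. ∎

## 4. Conclusions

For solvable monotone Lipschitz variational inequalities and a fixed step size $\tau<1/L$, we determined the optimal worst-case order of the best residual of the unanchored mean subgradient extragradient method for every window. It is $N^{-1/2}$ for windows one and two, and $N^{-1}$ from window three onward. Acceleration is compatible with an H-concentrating matrix and, after sparse anchoring, with strong convergence to the nearest solution.

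Our constants are very large, so the result concerns the order of convergence and makes no claim of practical efficiency. The last-iterate bound is proved at a prescribed horizon or at the ends of blocks. We do not know whether one matrix with bounded window can give $r(x_k)=O(1/k)$ at every index.
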